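\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\bSig}{\mathbf{\Sigma}}\newcommand{\bGam}{\mathbf{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of a Noisy-Interference Theorem\\ for MIMO Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
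The real two-user Gaussian multiple-input-multiple-output interference channel (MIMO IC) with square, invertible direct channel matrices is considered. Shang, Chen, Kramer and Poor showed that treating interference as noise achieves its sum-rate capacity if a numerical-radius condition holds for all admissible input covariances. A short, self-contained proof is given. Independent copies of the two codes are sent over one multiple access channel, and the entropy of its output is bounded once. No genie signal or Riccati equation is needed. The condition is taken with its transposes placed as in the journal version of that work. An example shows that the theorem is false with the placement printed in the 2008 version.
\end{abstract}

\section{Introduction}

In an interference channel (IC), two transmitter-receiver pairs share a medium and each receiver hears both transmitters. For the scalar Gaussian IC, Carleial \cite{Carleial}, Han and Kobayashi \cite{HK} and Sato \cite{Sato81} found the capacity region when the interference is strong enough to be decoded.

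At the other extreme, it was shown in \cite{SKC,MK,AV09} that treating sufficiently weak interference as noise achieves the sum-rate capacity. Such a channel is said to have noisy interference. Tan and Jafar \cite{TJ} recently enlarged this regime for scalar channels. Their converse avoids a genie by summing entropy increments along a path of auxiliary observations.

This paper concerns the multiple-input-multiple-output (MIMO) IC
\begin{equation}\label{eq:model}
\begin{aligned}
\bm y_1&=\bH_1\bm x_1+\bH_2\bm x_2+\bm z_1,\\
\bm y_2&=\bH_3\bm x_1+\bH_4\bm x_2+\bm z_2.
\end{aligned}
\end{equation}
The matrices are real, and $\bH_1$ and $\bH_4$ are square and invertible. Each noise $\bm z_i$ is $\mathcal N(\bO,\bI)$, independent over time and independent of the inputs. A code of length $n$ must satisfy $\sum_{t=1}^nE\|\bm x_{i,t}\|^2\le nP_i$ for $i=1,2$.

Shang, Chen, Kramer and Poor \cite[Theorem 1]{SCKP08} gave an explicit noisy-interference condition for (\ref{eq:model}), and treated covariance constraints in \cite{SCKP10}. Annapureddy and Veeravalli \cite{AV11} and Shang and Poor \cite{SP} later gave conditions involving only the optimal input covariances, which we do not pursue here. All four papers let a genie supply side information to the receivers. One must then show that Gaussian inputs are optimal for the genie-aided channel, that the side information does not help when the inputs are Gaussian, and that a genie with both properties exists. The last step is a hypothesis in the general theorems of \cite{AV11,SP}. In \cite{SCKP08} it leads to two coupled matrix equations, which are reduced to a Riccati equation. The solvability of that equation is taken from Engwerda, Ran and Rijkeboer \cite{ERR}, who use analytic factorization of matrix functions.

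We prove the theorem of \cite{SCKP08} without these steps. The matrix equations are coupled because the two users interfere with each other in a cycle. We open the cycle into a long chain of independent copies, each interfering only with the next, and embed the chain in one multiple access channel (MAC) with white noise. Besides Fano's inequality, the converse uses a matrix square root, data processing, the Gaussian maximum entropy bound, and the identity $\det(\bI+\mathbf{UV})=\det(\bI+\mathbf{VU})$. Singular cross matrices, which the Riccati lemma quoted in \cite{SCKP08} excludes, need no separate treatment.

Several ingredients come from earlier work. Replicating users and then allowing cooperation is the method of Yuan, Sun and Jafar \cite{YSJ}. Cooperative bounds with a chosen noise correlation go back to Sato \cite{Sato77}; see also Kramer \cite{Kramer}. The closest result is that of Tuninetti \cite[Theorem 2]{Tuninetti}, who obtained in this way the sum-rate capacity of a class of scalar triangular ICs. For a scalar chain her noise correlations are the ones used below, and their matrix form is that of the genie in \cite{SCKP08}. The link between the numerical radius and positivity on the unit circle is classical \cite{Ando,ERR}. Our contribution is to derive the two-user theorem from the chain, so that no matrix equation has to be solved, together with the recursion (\ref{eq:rec}) that reduces the chain to a single entropy.

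Section II states the results and Section III proves them. Section IV gives an example concerning a misprint in \cite{SCKP08}, and Section V concludes. Our notation is as follows.
\begin{itemize}
\item Bold lower-case and upper-case letters are vectors and matrices. The superscripts $T$ and $H$ mean transpose and conjugate transpose, and $\succeq$ is the positive semi-definite order.
\item $\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix, and $|\cdot|$ is the modulus of a number.
\item $\bm x^n$ is a block of $n$ vectors. A linear relation between random vectors is applied at each of the $n$ times.
\item $I(\cdot\,;\cdot)$ and $h(\cdot)$ are mutual information and differential entropy, in nats.
\end{itemize}

\section{Main Results}

For input covariances $\bS_1,\bS_2\succeq\bO$, define
\begin{align*}
\bN_1&=\bI+\bH_2\bS_2\bH_2^T,&\bA_1&=\bN_1\bH_1^{-T}\bH_3^T,\\
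\bN_2&=\bI+\bH_3\bS_1\bH_3^T,&\bA_2&=\bN_2\bH_4^{-T}\bH_2^T.
\end{align*}
Gaussian codebooks, with interference treated as noise, achieve the sum rate
\begin{align*}
R(\bS_1,\bS_2)={}&\tfrac12\log\det\left(\bI+\bH_1\bS_1\bH_1^T\bN_1^{-1}\right)\\
&+\tfrac12\log\det\left(\bI+\bH_4\bS_2\bH_4^T\bN_2^{-1}\right).
\end{align*}
We call $(\bS_1,\bS_2)$ \emph{admissible} if $\tr\bS_i\le P_i$ for $i=1,2$.

\begin{theorem}[Shang, Chen, Kramer and Poor]\label{thm:main}
For the MIMO IC (\ref{eq:model}) with $\bH_1$ and $\bH_4$ square and invertible, let
\begin{align*}
\bM_1&=\bI-\bA_1^T\bA_1-\bA_2\bA_2^T,&\bW_1&=\bA_1^T\bA_2^T,\\
\bM_2&=\bI-\bA_1\bA_1^T-\bA_2^T\bA_2,&\bW_2&=\bA_2^T\bA_1^T.
\end{align*}
Suppose that for every admissible pair, at least one $i\in\{1,2\}$ satisfies $\bM_i\succ\bO$ and
\begin{equation}\label{eq:radius}
\max_{\bm\alpha^H\bm\alpha=1}\left|\bm\alpha^H\bM_i^{-1/2}\bW_i\bM_i^{-1/2}\bm\alpha\right|\le\frac12 .
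\end{equation}
Then treating interference as noise achieves the sum-rate capacity, which equals
\begin{equation}\label{eq:cap}
C^*=\max_{(\bS_1,\bS_2)\text{ admissible}}R(\bS_1,\bS_2).
\end{equation}
\end{theorem}

\emph{Remark 1:} In \cite{SCKP08}, (\ref{eq:radius}) is required for both values of $i$, and positive definiteness is implicit in the statement and assumed in the proof. That paper also prints the single matrix
\begin{equation}\label{eq:printed}
\bM=\bI-\bA_1\bA_1^T-\bA_2\bA_2^T
\end{equation}
in place of $\bM_1$ and $\bM_2$. This is a misprint. The substitution that produces its Riccati equation gives $\bM_1$, and the journal version \cite[Proposition 7]{SCKP10} has $\bM_1$ and $\bM_2$ as above. If $\bA_i$ is normal then $\bM=\bM_i$, so Theorem \ref{thm:main} covers the printed statement in that case. In general the printed statement is false, as Section IV shows.

Theorem \ref{thm:main} follows from an inequality for one pair of covariances.

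\begin{theorem}\label{thm:ineq}
For the MIMO IC (\ref{eq:model}) with $\bH_1$ and $\bH_4$ square and invertible, let $\bS_1,\bS_2\succeq\bO$ satisfy
\begin{equation}\label{eq:norm}
\left\|\bA_1+\zeta\bA_2^T\right\|\le1\quad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|=1.
\end{equation}
If $\bm x_1^n$ and $\bm x_2^n$ are independent and $\sum_{t=1}^n\Cov(\bm x_{i,t})\preceq n\bS_i$ for $i=1,2$, then
\begin{equation}\label{eq:ineq}
I(\bm x_1^n;\bm y_1^n)+I(\bm x_2^n;\bm y_2^n)\le nR(\bS_1,\bS_2).
\end{equation}
\end{theorem}

\emph{Remark 2:} For scalars $\bH_1=\bH_4=1$, $\bH_2=\sqrt a$, $\bH_3=\sqrt b$ and $\bS_i=P_i$, condition (\ref{eq:norm}) reads $\sqrt b\,(1+aP_2)+\sqrt a\,(1+bP_1)\le1$. This is the condition of \cite{SKC,MK,AV09}.

\emph{Remark 3:} Under covariance constraints $\bS_1$ and $\bS_2$, Theorem \ref{thm:ineq} and Fano's inequality show that the sum-rate capacity is $R(\bS_1,\bS_2)$ whenever this one pair satisfies (\ref{eq:norm}).

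\emph{Remark 4:} Theorem \ref{thm:ineq} also yields \cite[Theorem 2]{SCKP08}. There (\ref{eq:radius}) is replaced by the existence of $\bSig_1,\bSig_2\succ\bO$ with $\bSig_1\preceq\bI-\bA_2\bSig_2^{-1}\bA_2^T$ and $\bSig_2\preceq\bI-\bA_1\bSig_1^{-1}\bA_1^T$. For unit vectors $\bm\alpha$ and $\bm\beta$ this gives
\begin{align*}
2|\bm\alpha^H\bA_1\bm\beta|&\le\bm\alpha^H\bA_1\bSig_1^{-1}\bA_1^T\bm\alpha+\bm\beta^H\bSig_1\bm\beta\\
&\le1-\bm\alpha^H\bSig_2\bm\alpha+\bm\beta^H\bSig_1\bm\beta,
\end{align*}
and likewise $2|\bm\alpha^H\bA_2^T\bm\beta|\le1+\bm\alpha^H\bSig_2\bm\alpha-\bm\beta^H\bSig_1\bm\beta$. Adding the two gives (\ref{eq:norm}).

\section{Proof of the Main Results}

\subsection{Preliminaries}

Throughout this section, $\bA_k$ and $\bN_k$ mean $\bA_1$ and $\bN_1$ for odd $k$, and $\bA_2$ and $\bN_2$ for even $k$. Condition (\ref{eq:norm}) enters only through the following lemma.

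\begin{lemma}\label{lem:gram}
If (\ref{eq:norm}) holds, then for every $m$ there are real matrices $\bL_1,\dots,\bL_m$ such that
\begin{equation}\label{eq:gram}
\begin{aligned}
\bL_1\bL_1^T&=\bN_1,&\bL_k\bL_k^T&=\bI\quad(k\ge2),\\
\bL_k\bL_{k+1}^T&=\bA_k,&\bL_k\bL_j^T&=\bO\quad(j\ge k+2).
\end{aligned}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bGam$ be the symmetric block tridiagonal matrix with diagonal blocks $\bN_1,\bI,\dots,\bI$ and with $\bA_k$ in position $(k,k+1)$. For a real vector $\bm c$ with blocks $\bm c_1,\dots,\bm c_m$, put
\[
\bm a=\sum_{k\text{ odd}}\zeta^k\bm c_k,\qquad\bm b=\sum_{k\text{ even}}\zeta^k\bm c_k,
\]
where $\zeta$ is uniform on the unit circle. Since $\bN_1\succeq\bI$ and $E[\zeta^l]=0$ for integers $l\ne0$,
\begin{align*}
\bm c^T\bGam\bm c&\ge\sum_{k=1}^m\|\bm c_k\|^2+2\sum_{k=1}^{m-1}\bm c_k^T\bA_k\bm c_{k+1}\\
&=E\Big[\|\bm a\|^2+\|\bm b\|^2+2\re\bm a^H\big(\zeta^{-1}\bA_1+\zeta\bA_2^T\big)\bm b\Big].
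\end{align*}
By (\ref{eq:norm}) the matrix in parentheses has norm at most one, so the right side is nonnegative. Hence $\bGam\succeq\bO$, and we take $\bL_k$ to be the $k$th block row of $\bGam^{1/2}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

We deduce the result from Theorem \ref{thm:ineq}. Condition (\ref{eq:radius}) says that $2|\bm\beta^H\bW_i\bm\beta|\le\bm\beta^H\bM_i\bm\beta$ for all complex $\bm\beta$. If it holds for $i=1$, then for $|\zeta|=1$,
\begin{align*}
\|(\bA_1+\zeta\bA_2^T)\bm\beta\|^2&=\bm\beta^H(\bI-\bM_1)\bm\beta+2\re\big(\zeta\bm\beta^H\bW_1\bm\beta\big)\\
&\le\|\bm\beta\|^2 .
\end{align*}
If it holds for $i=2$, the same expansion applies to $(\bA_1+\zeta\bA_2^T)^H$, with $\bM_2$ and $\bW_2$ on the right. Thus every admissible pair satisfies (\ref{eq:norm}).

For any code, the matrices $\bS_i=\frac1n\sum_t\Cov(\bm x_{i,t})$ form an admissible pair. Fano's inequality and (\ref{eq:ineq}) therefore bound every achievable sum rate by $C^*$. Gaussian codebooks with the maximizing covariances achieve $C^*$ by treating interference as noise. \hfill$\blacksquare$

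\subsection{Proof of Theorem \ref{thm:ineq}}

We absorb the direct matrices into the inputs by writing
\begin{align*}
\bF_1&=\bH_3\bH_1^{-1},&\bQ_1&=\bH_1\bS_1\bH_1^T,\\
\bF_2&=\bH_2\bH_4^{-1},&\bQ_2&=\bH_4\bS_2\bH_4^T.
\end{align*}
Let $I_i=I(\bm x_i^n;\bm y_i^n)$ and $r_i=\frac12\log\det(\bI+\bQ_i\bN_i^{-1})$, and extend $\bF_k$, $\bQ_k$, $I_k$ and $r_k$ to all $k$ with period two. Then $R(\bS_1,\bS_2)=r_1+r_2$ and
\begin{equation}\label{eq:NA}
\bN_k=\bI+\bF_{k-1}\bQ_{k-1}\bF_{k-1}^T,\qquad\bA_k^T=\bF_k\bN_k.
\end{equation}

\subsubsection{The MAC}
Fix $m=2\ell+1$ and take $\bL_1,\dots,\bL_m$ from Lemma \ref{lem:gram}. Starting from $\bK_0=\bI$, define
\begin{equation}\label{eq:rec}
\bB_k=\bK_{k-1}\bL_k^T\bN_k^{-1},\quad\ \bK_k=\bK_{k-1}+\bB_k\bQ_k\bB_k^T.
\end{equation}
Let $\bm u_1^n,\dots,\bm u_m^n$ be independent blocks, distributed as $\bH_1\bm x_1^n$ for odd indices and as $\bH_4\bm x_2^n$ for even indices. Let $\bm w^n$ consist of independent $\mathcal N(\bO,\bI)$ vectors, independent of these blocks, and set
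\[
\bm v_0=\bm w,\qquad\bm v_k=\bm v_{k-1}+\bB_k\bm u_k .
\]
Thus $\bm v_m$ is the output of an $m$-user MAC, and its time-averaged covariance is at most $\bK_m$.

We claim that
\begin{equation}\label{eq:LB}
\bL_k\bB_k=\bI,\quad\bL_{k+1}\bB_k=\bF_k,\quad\bL_j\bB_k=\bO\ \ (j\ge k+2).
\end{equation}
Indeed, for $j\ge k$, (\ref{eq:rec}) gives
\[
\bL_j\bB_k\bN_k=\bL_j\bL_k^T+\sum_{l=1}^{k-1}(\bL_j\bB_l)\bQ_l(\bL_k\bB_l)^T .
\]
By induction on $k$, the sum vanishes unless $j=k\ge2$, in which case it is $\bF_{k-1}\bQ_{k-1}\bF_{k-1}^T$. By (\ref{eq:gram}) and (\ref{eq:NA}), the right side is therefore $\bN_k$ for $j=k$, is $\bF_k\bN_k$ for $j=k+1$, and is $\bO$ for $j\ge k+2$. This proves (\ref{eq:LB}).

\subsubsection{The entropy bound}
For $k\ge2$, (\ref{eq:LB}) and (\ref{eq:gram}) give
\[
\bL_k\bm v_k=\bm u_k+\bF_{k-1}\bm u_{k-1}+\bL_k\bm w,\qquad\bL_k\bm w\sim\mathcal N(\bO,\bI).
\]
This is a copy of receiver 1 of (\ref{eq:model}) for odd $k$, and of receiver 2 for even $k$. By data processing and independence,
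\[
I_k\le I(\bm u_k^n;\bm v_k^n)=h(\bm v_k^n)-h(\bm v_{k-1}^n),\qquad k\ge2 .
\]
The entropies are finite, since $\bm v_k^n$ is $\bm w^n$ plus an independent block of finite covariance. For $k=1$ the same difference equals $I(\bm u_1^n;\bm v_1^n)\ge0$. Summing over $k$, we obtain
\begin{equation}\label{eq:tele}
\ell(I_1+I_2)\le h(\bm v_m^n)-h(\bm w^n)\le\frac n2\log\det\bK_m .
\end{equation}
The last step uses the maximum entropy bound $h(\bm v_m^n)\le\frac12\sum_t\log\det(2\pi e\Cov(\bm v_{m,t}))$ and the concavity and monotonicity of $\log\det$ \cite{CT}.

\subsubsection{The determinant}
Each $\bK_k\succeq\bI$ is invertible. By (\ref{eq:rec}) and (\ref{eq:LB}), $\bB_k^T\bK_{k-1}^{-1}\bB_k=\bN_k^{-1}\bL_k\bB_k=\bN_k^{-1}$. Hence
\[
\frac{\det\bK_k}{\det\bK_{k-1}}=\det\big(\bI+\bQ_k\bB_k^T\bK_{k-1}^{-1}\bB_k\big)=e^{2r_k},
\]
and (\ref{eq:tele}) becomes
\[
\ell(I_1+I_2)\le n\sum_{k=1}^{2\ell+1}r_k=n\ell(r_1+r_2)+nr_1 .
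\]
Dividing by $\ell$ and letting $\ell\to\infty$ with $n$ fixed proves (\ref{eq:ineq}). \hfill$\blacksquare$

\section{Numerical Example}

This section is not needed for the proofs. It shows that (\ref{eq:cap}) can be smaller than the sum-rate capacity when both conditions (\ref{eq:radius}) hold with the misprinted matrix (\ref{eq:printed}).

Let $\bm e_1,\bm e_2,\bm e_3$ be the standard basis of $\mathbb R^3$, let $a=0.9$ and $b=0.5$, and take
\begin{align*}
\bH_1&=\diag(\tfrac12,\tfrac12,1),&\bH_2&=\sqrt b\,\bm e_3\bm e_2^T,&P_1&=5\delta,\\
\bH_4&=\diag(1,1,\tfrac12),&\bH_3&=\sqrt a\,\bm e_1\bm e_3^T,&P_2&=13\delta,
\end{align*}
where $\delta>0$ is small. For an admissible pair, write $s=(\bS_1)_{33}$, $p=(\bS_2)_{11}$, $q=(\bS_2)_{22}$ and $\gamma=a(1+bq)^2$. For small $\delta$, every admissible pair has $\gamma<1$. We find $\bA_1=\sqrt\gamma\,\bm e_3\bm e_1^T$ and $\bA_2=\sqrt b\,\bm e_2\bm e_3^T$, so
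\begin{gather*}
\bM=\diag(1,\tfrac12,1-\gamma)\succ\bO,\qquad\bW_2=\bO,\\
\bM^{-1/2}\bW_1\bM^{-1/2}=\sqrt\gamma\,\bm e_1\bm e_2^T .
\end{gather*}
With this $\bM$ the two maxima in (\ref{eq:radius}) are $\sqrt\gamma/2$ and $0$. The printed hypotheses therefore hold.

The matrices $\bN_1$ and $\bN_2$ are diagonal. Hadamard's inequality and $\log(1+x)\le x$ give
\begin{equation}\label{eq:had}
2R(\bS_1,\bS_2)\le f(s,p,q)+\tfrac14(18\delta-s-p-q),
\end{equation}
where, for arguments of order $\delta$,
\begin{align*}
f={}&\log\Big(1+\frac s{1+bq}\Big)+\log\Big(1+\frac p{1+as}\Big)+\log(1+q)\\
={}&s+p+q-\tfrac12(p+as)^2-\tfrac12(q+bs)^2\\
&+0.03s^2+O(\delta^3).
\end{align*}
Each partial derivative of $f$ is $1+O(\delta)$, so the right side of (\ref{eq:had}) is largest at a point with $s=5\delta$ and $p+q=13\delta$. There $(p+as)+(q+bs)=20\delta$, and hence
\[
2C^*\le18\delta-99.25\,\delta^2+O(\delta^3).
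\]

On the other hand, the covariances $\diag(0,0,s)$ and $\diag(p,q,0)$ give the sum rate $f(s,p,q)/2$. Use $(s,p,q)=(0,10\delta,10\delta)$ in one half of the block and $(10\delta,\delta,5\delta)$ in the other. Both block power constraints are met, and twice the resulting sum rate is
\[
18\delta-98.5\,\delta^2+O(\delta^3).
\]
This exceeds $2C^*$ for all sufficiently small $\delta$, so the correction in Remark 1 cannot be omitted.

\section{Conclusion}

We have reproved the noisy-interference theorem of Shang, Chen, Kramer and Poor for MIMO ICs with invertible direct matrices, with its misprint corrected. The numerical-radius condition makes a block tridiagonal matrix positive semi-definite. The square root of that matrix places a chain of copies of the two links inside one Gaussian MAC, whose output entropy gives the converse.

\end{document}
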